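# Locally Private Sparse Vector Aggregation: A Short Proof with One Bit per Bin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $n$ clients hold $k$-sparse vectors in $[-1,1]^d$, and a server must learn their average from short, locally private messages. Zhou, Wang, Chan, Fanti and Shi solved this problem by hashing each vector into $b$ bins and perturbing the bin sums. Their analysis tracks five sources of error, each with its own tail bound.

We give a shorter proof of their main theorem. We replace each bin sum by a product that is always bounded and still gives an exactly unbiased estimate. A bin can then be reported with one biased coin, and Hoeffding's inequality is the only outside tool. The same argument covers event-level, user-level and $L$-neighboring privacy. We also give brief, separate proofs for the original Laplace-based algorithm and for the matching lower bound.

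## 1 Introduction

A service that collects ratings or browsing histories often needs only their average. We model this by giving each client $u\in[n]$ a vector $v_u\in[-1,1]^d$ with at most $k$ non-zero coordinates. Each client sends one message, and the server estimates $\bar v=\frac1n\sum_u v_u$ in the $L_\infty$ norm. Since $d$ may be huge, the message length should not grow with it.

*Local differential privacy* (LDP) asks that a message hide a change in its sender's input. The change may involve one coordinate (*event-level*), the whole vector (*user-level*), or any difference of $L_1$ norm at most $L$ (*$L$-neighboring*).

**The theorem of Zhou et al.** In the algorithm of Zhou et al. [14], a client hashes its coordinates into $b$ bins with random signs. It clips each bin sum to $[-\eta,\eta]$ and adds Laplace noise of scale $\Delta/\epsilon$. There are three settings:

- **(A)** $\eta=\infty$ and $\Delta=L$, for $\epsilon$-LDP under $L$-neighboring.
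- **(B)** $\eta=\infty$ and $\Delta=3\sqrt{bL\log(2b/\delta)}$, for $(\epsilon,\delta)$-LDP under $L$-neighboring.
- **(C)** $b=1$, $\eta=\sqrt{2k\log(4n/\beta)}$ and $\Delta=2\eta$, for $\epsilon$-user-level LDP.

Their main theorem assumes random hash functions and $nk/b\ge\log(5d/\beta)$. It asserts these privacy guarantees, communication $O(b\log k)$, and, with probability at least $1-\beta$, error

$$O\left(\left(\sqrt{\frac kb}+\frac\Delta\epsilon\right)\sqrt{\frac{\log(d/\beta)}{n}}\right).\tag{1}$$

Most of their proof deals with the fact that a noisy bin sum can be far larger than its typical size. This suggests a question:

> *Can a bin be summarized by a number that never exceeds the typical size of its sum, without introducing bias?*

### 1.1 Our Contributions and Results

**A short proof of the main theorem.** An explicit product has this property, up to a constant factor. We keep the hashing and the averaging of [14] and change what is reported for each bin. Theorem 5 then gives the privacy guarantees (A)–(C) and the error (1), using $b$ bits. Its whole proof is in Sections 4.2 and 4.3. Table 1 compares the two arguments.

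| | Zhou et al. [14] | Section 4 |
|---|---|---|
| Utility proof | Bernstein (collisions), sub-Gaussian tail (clipping), sub-exponential sum (noise), Laplace tail (truncation), Hoeffding (rounding) | one identity, Hoeffding |
| Privacy proof | Laplace mechanism, Bernstein in each bin | one derivative bound, Hoeffding |
| Side conditions | $nk/b\ge\log(5d/\beta)$; in (B), $L/b\ge\log(2b/\delta)$ | $b\le k$ (see Section 4.4) |
| Bits per bin | $O(\log k)$ | $1$ |

*Table 1: Comparison with the original proof.*

The two headline results of [14] follow, with logarithmic factors removed. As in [14], we take $\epsilon=O(1)$ for these and use a pseudorandom function (PRF) with seed length $\lambda$. Error is measured over the polynomially many coordinates that the server queries. Privacy does not depend on the PRF.

**Theorem 1 (User-level LDP).** *There is a non-interactive $\epsilon$-user-level-LDP mechanism with messages of $1+\lambda$ bits whose error is $O\big(\frac1\epsilon\sqrt{k\log(d/\beta)/n}\big)$ with probability at least $1-\beta-\mathsf{negl}(\lambda)$.*

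**Theorem 2 (Event-level LDP).** *There is a non-interactive $\epsilon$-event-level-LDP mechanism with messages of at most $k+\lambda$ bits whose error is $O\big(\frac1\epsilon\sqrt{\log(d/\beta)/n}\big)$ with probability at least $1-\beta-\mathsf{negl}(\lambda)$.*

**Additional contributions.** The theorem in [14] is phrased for a particular algorithm, so Section 5 also proves it for that algorithm. Remark 9 records two corner cases where the original statement or proof needs a qualification. Section 6 reproves the lower bound of [14] without information theory. Neither section is needed for Section 4.

## 2 Technical Roadmap

### 2.1 Warmup: One Bin and User-Level LDP

Give each coordinate $l$ a random sign $s(l)$. The sum $B=\sum_l s(l)v_l$ is useful because $\mathbf E[s(x)B]=v_x$ for every $x$. It is typically of size $\sqrt k$, but it can reach $k$.

The server needs only this expectation identity, and terms of higher degree in the signs do not affect it. We may therefore use the complex Riesz product of Salem and Zygmund [11]. With $i=\sqrt{-1}$, set

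$$F=\sqrt k\;\operatorname{Im}\prod_l\Big(1+\frac{i\,s(l)v_l}{\sqrt k}\Big).$$

Independence gives $\mathbf E[s(x)F]=v_x$. Each factor has modulus $\sqrt{1+v_l^2/k}$, so $|F|\le\sqrt{ek}$ for every choice of signs. One coin with bias proportional to $\epsilon F/\sqrt k$ is thus private, and it yields a bounded, unbiased estimate of every coordinate.

### 2.2 Extension: Many Bins

**Strawman: one Riesz product per bin.** With $b$ bins, the natural scaling is $a_l=\sqrt{b/k}\,v_l$. Fix a bin, and let $\xi_l$ equal $s(l)$ if $l$ lands in it and $0$ otherwise. The product $\prod_l(1+ia_l\xi_l)$ has the right expectations, but it is exponentially large when the bin is overloaded.

**Our approach.** Subtracting $(a_l\xi_l)^2$ from a factor moves it into the unit disc. Adding back the expectation $a_l^2/b$ of that term restores the mean. The added terms do not depend on the hashing, and they sum to at most $1$. The product therefore has modulus at most $e$, whatever the load.

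### 2.3 Additional Related Work

**User-level LDP.** The rate in Theorem 1 is not new. Mechanisms for the Euclidean ball [2, 5] give it, and such mechanisms can be compressed with a pseudorandom seed [6]. Wang et al. [12] remove the $\log n$ factor of [14] from the mean squared error for sparse ternary vectors.

Closest to our warmup is the work of Zhao et al. [13]. They clip $B$, cancel the resulting bias with an exact binomial formula, and send $O(1)$ bits. Their formula is for vectors with a fixed number of $\pm1$ entries, and general inputs require a further step. All these works concern user-level privacy.

**Event-level and $L$-neighboring LDP.** Hashing with signs is CountSketch [4], whose Gaussian-noise version is analyzed in [10]. Hillebrand et al. [8] compress randomized response on sparse vectors. We know of no earlier proof of the full trade-off (1) other than that of [14].

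**Borrowed ideas.** Besides the framework of [14] and the product of [11], we use the standard one-bit randomizer for bounded numbers [5]. The union bound over sign patterns in Lemma 7 is also standard. We have not seen the recentered product of Section 2.2 elsewhere.

## 3 Preliminaries and Definitions

Logarithms are natural. An *input* is a vector in $[-1,1]^d$ with at most $k$ non-zero coordinates. Clients use independent randomness, so privacy of the server's view is equivalent to privacy of each message.

**Definition 3 (LDP).** A mechanism is $(\epsilon,\delta)$-LDP for a symmetric relation $\sim$ if each client's message $Q(\cdot)$ satisfies

$$\Pr[Q(v)\in T]\le e^\epsilon\Pr[Q(v')\in T]+\delta$$

for all inputs $v\sim v'$ and all events $T$. We omit $\delta$ when it is $0$. Under *$L$-neighboring*, $v\sim v'$ means $\|v-v'\|_1\le L$. At the *event level*, $v$ and $v'$ differ in at most one coordinate, so they are $2$-neighboring. At the *user level*, all inputs are related.

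Our messages have the form $(h,s,y)$, where the hash functions $h,s$ are independent of the input. Fix $v\sim v'$, and suppose the likelihood ratio of $y$ given $(h,s)$ is at most $e^\epsilon$ outside a set of pairs $(h,s)$ of probability at most $\delta$. Splitting $T$ along this set gives the inequality in Definition 3.

**Fact 4 (Hoeffding [9]).** *If $X$ takes values in an interval of length $2c$, then $\mathbf E\,e^{t(X-\mathbf EX)}\le e^{t^2c^2/2}$ for all real $t$. Consequently, for independent $X_l\in[-c_l,c_l]$ and $r>0$,*

$$\Pr\Big[\sum_l(X_l-\mathbf EX_l)\ge r\Big]\le\exp\Big(-\frac{r^2}{2\sum_lc_l^2}\Big).$$

## 4 Sparse Vector Mean Estimation

### 4.1 Algorithm

Fix an integer $1\le b\le k$ and reals $\epsilon,\Delta>0$. Put

$$\theta=\sqrt{b/k}\le1,\qquad\sigma=6\sqrt{k/b}+30\Delta/\epsilon,\qquad f(a,\xi)=1+ia\xi-(a\xi)^2+\frac{a^2}{b}.$$

Given $h:[d]\to[b]$ and $s:[d]\to\{\pm1\}$, let $\xi_{lj}=s(l)\,\mathbb I[h(l)=j]$. The usual bin sums are $(Sv)_j=\sum_l\xi_{lj}v_l$. In their place we use

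$$F_j(v)=\frac1\theta\operatorname{Im}P_j(v),\qquad\text{where}\quad P_j(v)=\prod_{l\in[d]}f(\theta v_l,\xi_{lj}).$$

Factors with $v_l=0$ equal $1$, so the client only visits its non-zero coordinates.

> **Algorithm 1.**
>
> *Client with input $v$:*
> 1. Draw independent, uniformly random functions $h$ and $s$.
> 2. Independently for each $j\in[b]$, draw $y_j\in\{\pm1\}$ with mean $F_j(v)/\sigma$.
> 3. Send $(h,s,y)$.
>
> *Server, on query $x\in[d]$:* output $\hat v_x=\frac\sigma n\sum_{u\in[n]}s_u(x)\,y_{u,h_u(x)}$.

Lemma 6 below gives $|F_j(v)|/\sigma\le e/6<1/2$, so step 2 is well defined.

**Theorem 5 (Main theorem).** *In Algorithm 1, a client sends $b$ bits besides its hash functions. For every $n$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$\|\hat v-\bar v\|_\infty\le\Big(6\sqrt{\frac kb}+\frac{30\Delta}{\epsilon}\Big)\sqrt{\frac{2\log(2d/\beta)}{n}}.$$

*Moreover, the algorithm is*

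- *(a) $\epsilon$-LDP under $L$-neighboring, if $\Delta\ge L$;*
- *(b) $(\epsilon,\delta)$-LDP under $L$-neighboring, if $0<\delta<1$ and $\Delta\ge2\sqrt{L(b+\log(1/\delta))}$;*
- *(c) $\epsilon$-user-level-LDP, if $\Delta\ge\sqrt{bk}$.*

*Parts (a) and (c) hold for every fixed choice of the hash functions.*

### 4.2 Privacy Analysis

We first show that the products are bounded and move little more than the bin sums do.

**Lemma 6.** *For all $h,s$ and all inputs $v,v'$, with $w=v-v'$,*

$$|F_j(v)|\le e/\theta\qquad\text{and}\qquad\|F(v)-F(v')\|_1\le e\big(\|Sw\|_1+4\theta\|w\|_1\big).$$

*Proof.* For $z\in[-1,1]$ we have $|1+iz-z^2|^2=1-z^2+z^4\le1$. Hence $|f(a,\xi)|\le1+a^2/b$ whenever $|a|\le1$ and $\xi\in\{0,\pm1\}$.

Every point $v'+tw$ with $t\in[0,1]$ lies in $[-1,1]^d$ and has squared Euclidean norm at most $k$. At such a point, any subproduct of $P_j$ has modulus at most $\exp(\theta^2k/b)=e$. This proves the first bound.

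For the second, $\xi^3=\xi$ gives

$$\partial_af=i\xi f+g,\qquad g=-a\xi^2+\frac{2a}b+ia^2\xi\Big(1-\frac1b\Big),$$

and $|g|\le2\theta(|\xi|+1/b)$ when $|a|\le\theta$. Write $f_{lj},g_{lj}$ for the values at $(\theta(v'_l+tw_l),\xi_{lj})$. By the product rule,

$$\frac1\theta\,\frac{d}{dt}P_j(v'+tw)=i\,(Sw)_j\,P_j+\sum_lw_l\,g_{lj}\prod_{m\ne l}f_{mj}.$$

Each coordinate lies in exactly one bin, so $\sum_j|g_{lj}|\le4\theta$. The moduli of the right-hand sides therefore sum over $j$ to at most $e(\|Sw\|_1+4\theta\|w\|_1)$. Integrate over $t\in[0,1]$. ∎

**Lemma 7.** *Let $w\in[-2,2]^d$ satisfy $\|w\|_1\le L$. Then $\|Sw\|_1\le L$ always. If $\Delta\ge2\sqrt{L(b+\log(1/\delta))}$, then $\Pr[\|Sw\|_1>\Delta]\le\delta$.*

*Proof.* The first claim is the triangle inequality. For the second, fix $h$ and write

$$\|Sw\|_1=\max_{z\in\{\pm1\}^b}\sum_ls(l)\,z_{h(l)}w_l.$$

Since $\sum_lw_l^2\le2L$, Fact 4 and a union bound over $z$ give probability at most $2^be^{-\Delta^2/(4L)}\le\delta$. ∎

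*Proof of privacy in Theorem 5.* Given $(h,s)$, a string $y$ has probability $2^{-b}\prod_j(1+y_jF_j(v)/\sigma)$. The function $\log(1+z)$ is $2$-Lipschitz on $[-\frac12,\frac12]$. So the log-likelihood ratio between inputs $v$ and $v'$ is at most $2D/\sigma$, where $D=\|F(v)-F(v')\|_1$. It suffices to show $D\le15\Delta$.

(a) Lemmas 6 and 7 give $D\le5eL\le15\Delta$.

(b) Since $\|w\|_1\le\min(L,2k)\le\sqrt{2kL}$, we have $\theta\|w\|_1\le\sqrt{2bL}\le\Delta$. The two lemmas give $D\le5e\Delta\le15\Delta$, except with probability at most $\delta$.

(c) The first bound of Lemma 6 gives $D\le2eb/\theta=2e\sqrt{bk}\le15\Delta$. ∎

### 4.3 Utility Analysis

*Proof of the error bound in Theorem 5.* For fixed $j$, the variables $\xi_{lj}$ with $l\in[d]$ are independent and symmetric, with second moment $1/b$. Therefore

$$\mathbf E\,f(a,\xi_{lj})=1\qquad\text{and}\qquad\mathbf E[\xi_{lj}f(a,\xi_{lj})]=ia/b.$$

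Multiplying over $l$ gives $\mathbf E[\xi_{xj}P_j(v)]=i\theta v_x/b$, and so

$$\mathbf E\big[\sigma\,s(x)\,y_{h(x)}\big]=\sum_{j\in[b]}\mathbf E[\xi_{xj}F_j(v)]=v_x.$$

Thus $\hat v_x$ has mean $\bar v_x$ and is an average of $n$ independent variables in $[-\sigma,\sigma]$. By Fact 4, its error exceeds $\sigma\sqrt{2\log(2d/\beta)/n}$ with probability at most $\beta/d$. A union bound over $x$ finishes the proof. ∎

### 4.4 Choosing the Parameters

**Recovering (A)–(C).** These settings satisfy conditions (a)–(c), respectively. For (B), use $9b\log(2b/\delta)\ge4b+4\log(1/\delta)$.

If $b>k$, run Algorithm 1 with $k$ bins. The privacy conditions still hold, and so does (1) as long as $\sqrt{k/b}+\Delta/\epsilon=\Omega(1)$. The proof in [14] needs the same condition, because it rounds reports to integers. Section 5 treats all $b$.

**Proof of Theorems 1 and 2.** For Theorem 1, use (c) with $b=1$ and $\Delta=\sqrt k$. For Theorem 2, use (a) with $L=\Delta=2$ and $b=\min(k,\lceil\epsilon^2k\rceil)$.

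Each client derives $(h,s)$ from its own PRF seed and sends that seed. Privacy is unaffected, since (a) and (c) hold for fixed hash functions. When $n$, $k$ and the number of queries are polynomial in $\lambda$, a distinguisher can run the mechanism and test the error bound. The failure probability therefore changes by at most $\mathsf{negl}(\lambda)$. ∎

## 5 The Original Laplace Algorithm

In the algorithm of [14], a client reports $(h,s)$ and $Y_j=\mathrm{clip}_{[-\eta,\eta]}((Sv)_j)+R_j$ for $j\in[b]$. The $R_j$ are independent Laplace variables of scale $\tau=\Delta/\epsilon$. The server computes $\frac1n\sum_us_u(x)Y_{u,h_u(x)}$, which we truncate to $[-1,1]$. Truncation never increases the error.

Let $\kappa=\sqrt{k/b}+\tau$ and $\Lambda=\log(5d/\beta)$.

**Theorem 8.** *Let $b\ge1$ and $nk/b\ge\Lambda$. In each of (A)–(C), this algorithm has the stated privacy, and its error is at most $4\kappa\sqrt{\Lambda/n}$ with probability at least $1-\beta$. Both guarantees still hold under an encoding of each $Y_j$ by one of $2k\lceil1/\kappa\rceil+3$ symbols.*

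*Proof.* **Privacy.** Given $(h,s)$, the log-ratio of densities is at most $1/\tau$ times the $L_1$ distance between the two clipped vectors. In (C), this distance is at most $2\eta=\Delta$. By Lemma 7, it is at most $\Delta$ always in (A), and except with probability $\delta$ in (B). The encoding is post-processing.

**Encoding.** Replace $Y_j>k$ by $k+\tau$, and $Y_j<-k$ by $-k-\tau$. (Tails are similarly collapsed in [7].) Round any other value randomly and without bias to an adjacent multiple of $1/\lceil1/\kappa\rceil$.

Condition on $(h,s)$. Since $|(Sv)_j|\le k$ and exponential tails are memoryless, each tail is replaced by its conditional mean. By Jensen's inequality on the tails and Fact 4 on the rounding, encoding multiplies $\mathbf E\,e^{tY_j}$ by at most $e^{t^2\kappa^2/8}$.

**Utility.** If $n<\Lambda$, then $k/b>1$ and the claimed bound exceeds $2$, so it holds by truncation. Assume $n\ge\Lambda$.

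In (C), Fact 4 shows that some client clips with probability at most $2ne^{-\eta^2/(2k)}=\beta/2$. It thus suffices to analyze the unclipped algorithm with failure probability $\beta/2$.

Take $t=\sqrt{\Lambda/n}/(2\kappa)$. Our assumptions give $t\le1$ and $t\tau\le1/2$. One client's error at $x$ is

$$Z=s(x)\Big(R_{h(x)}+\sum_{l\ne x}\xi_{l,h(x)}v_l\Big).$$

Given $h(x)$ and $s(x)$, the summands are independent. Using $\cosh z\le1+z^2$ for $|z|\le1$, we get

$$\mathbf E\,e^{\pm tZ}=\frac1{1-t^2\tau^2}\prod_{l\ne x}\Big(1+\frac{\cosh(tv_l)-1}b\Big)\le e^{2t^2\tau^2+t^2k/b}\le e^{2t^2\kappa^2}.$$

With or without encoding, it follows that $\mathbf E\exp(\pm t\sum_uZ_u)\le e^{4nt^2\kappa^2}=e^\Lambda$. By Markov's inequality, $|\frac1n\sum_uZ_u|$ exceeds $2\Lambda/(nt)=4\kappa\sqrt{\Lambda/n}$ with probability at most $2e^{-\Lambda}<\beta/(2d)$. Take a union bound over $x$. ∎

**Remark 9 (Corner cases).** The encoding uses $O(b\log(2k))$ bits whenever $\kappa\ge(2k)^{-O(1)}$. This includes the range $\kappa=\Omega(1)$ in which the integer rounding of [14] preserves (1).

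Truncating the output is needed only when $n<\Lambda$, and there (1) can fail without it. Take $n=b=1$, $d=\Lambda=k$ and $\tau=\sqrt k$. Then (1) is $O(k)$, but the noise exceeds $Ck$ in absolute value with probability $e^{-C\sqrt k}\gg\beta$.

## 6 Lower Bound

**Theorem 10.** *Let $1\le k<d$, $M=\binom dk$ and $\delta\le1/(20n)$. Every non-interactive $(\epsilon,\delta)$-user-level-LDP mechanism has, on some inputs, expected $L_\infty$ error at least $e^{-\epsilon}\rho/20$, where*

$$\rho=\min\Big\{1,\ \frac1{3(e^\epsilon-1)}\sqrt{\frac{\log M}n}\Big\}.$$

For $\epsilon=O(1)$, this gives the bound $\Omega\big(\min\{1,\frac1\epsilon\sqrt{k\log(d/k)/n}\}\big)$ of [14]. The proof compares each input only with the zero vector. Its case $k=1$ therefore also applies at the event level and recovers the bound of Bassily and Smith [1].

**Proof roadmap.** As in [1, 14], we plant one vector in a random $\rho$-fraction of the clients. We choose a vector that the server rarely identifies when all inputs are zero, in the spirit of the local packing argument of [3]. A second-moment bound, of the kind underlying [5], shows that the server still often misses it. Appendix A gives the details.

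## Appendix A: Detailed Lower Bound Proof

Let $\widehat V$ be the indicator vector of the $k$ largest coordinates of the server's output, with ties broken by index. Among the $M$ possible values, fix one, $V$, that has probability at most $1/M$ when all inputs are zero. Now give each client, independently, the input $V$ with probability $\rho$ and the input $0$ otherwise.

**The server often misses $V$.** Let $p_u$ and $q_u$ be the densities of client $u$'s message on inputs $V$ and $0$, with respect to a common measure. Clamp $p_u$ pointwise to $[e^{-\epsilon}q_u,e^\epsilon q_u]$ and call the result $p'_u$. Privacy gives

$$\int(p_u-p'_u)_+\le\delta\qquad\text{and}\qquad\int(p'_u-p_u)_+\le\delta.$$

The actual message has density $r_u=q_u+\rho(p_u-q_u)$. Put $m_u=q_u+\rho(p'_u-q_u)$, which is non-negative and vanishes wherever $q_u$ does. Then

$$\int\min(r_u,m_u)\ge1-\delta,\qquad\int\frac{m_u^2}{q_u}\le1+2\delta+\rho^2(e^\epsilon-1)^2.$$

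Let $\phi\in[0,1]$ be the probability that $\widehat V=V$ given the messages, so that $\int\phi\prod_uq_u\le1/M$. The first bound lets us pass from $\prod_u r_u$ to $\prod_u m_u$ at a cost of $n\delta$. Cauchy–Schwarz and the second bound then give

$$\Pr[\widehat V=V]\le n\delta+\int\phi\prod_um_u\le n\delta+\Big(\frac1M\prod_u\int\frac{m_u^2}{q_u}\Big)^{1/2}\le n\delta+e^{n\delta}M^{-4/9}<0.85,$$

since $M\ge2$ and $n\delta\le1/20$.

**A miss forces a large error.** If $N$ clients hold $V$, then $\bar v=(N/n)V$. When $\widehat V\ne V$, some coordinate outside the support of $V$ is estimated at least as high as one inside it. The error is then at least $N/(2n)$.

Privacy of client $u$ gives

$$0.15\le\Pr[\widehat V\ne V]\le e^\epsilon\Pr[\widehat V\ne V\mid v_u=V]+\delta.$$

Since $\delta\le0.05$, we conclude that

$$\mathbf E\|\hat v-\bar v\|_\infty\ge\frac1{2n}\sum_u\rho\,\Pr[\widehat V\ne V\mid v_u=V]\ge\frac{e^{-\epsilon}\rho}{20}.$$

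Some fixed choice of inputs attains at least this average, which proves Theorem 10. ∎
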